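\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}

\title{A Power Law for the MMSE in Gaussian Noise\\ and the Kissing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large the minimum mean square error (MMSE) of an $n$-dimensional input in Gaussian noise can be at a signal-to-noise ratio $\snr$, given its value at a higher ratio $\snr_0$. The D-bound of Dytso \emph{et al.} controls the difference of the two values. Here it is shown that, under a unit power constraint, the MMSE at $\snr$ is bounded by a multiple of the MMSE at $\snr_0$ raised to the power $\snr/\snr_0$. This exponent is optimal, and for $n=1$ the explicit constant is within a factor $\sqrt{9/8}$ of the best possible.

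For every fixed $n$, the largest MMSE at $\snr$ is then found up to a factor $1+o(1)$ as the MMSE allowed at $\snr_0$ tends to zero. Under the power constraint and for fixed $0<\snr<\snr_0$, the leading constant is an explicit function of the kissing number of $\R^n$, and asymptotically optimal inputs must spread their energy evenly over an optimal kissing configuration. A further bound, combined with the linear MMSE bound, is strictly smaller than the D-bound for all $n$ and all $0<\snr<\snr_0$.
\end{abstract}

\section{Introduction}
Let an input $\X\in\R^n$ be observed as
\begin{align}
\Y=\sqrt{\snr}\,\X+\Z,
\end{align}
with $\Z\sim\mathcal N(\mathbf 0,\mathbf I)$ independent of $\X$. The MMSE per coordinate is
\begin{align}
\mmse(\X,\snr):=\frac1n\E\|\X-\E[\X|\Y]\|^2 .
\end{align}
Suppose that $\X$ also reaches an unintended receiver with signal-to-noise ratio (SNR) $\snr_0$. Then $\mmse(\X,\snr_0)$ measures the interference that this receiver cannot remove \cite{BS}. The mutual information per coordinate is half the integral of the MMSE \cite{GSV}, so one wants to know what a limit at $\snr_0$ implies at other SNRs. Dytso, Bustin, Tuninetti, Devroye, Poor and Shamai \cite{D1} formalized the question as follows.

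\begin{definition}[max-MMSE problem \cite{D1}]
For $\beta\in(0,1]$, let $\M_n(\snr,\snr_0,\beta)$ be the supremum of $\mmse(\X,\snr)$ subject to
\begin{subequations}
\begin{align}
\E\|\X\|^2&\le n,\label{eq:power}\\
\mmse(\X,\snr_0)&\le\frac{\beta}{1+\beta\snr_0}.\label{eq:dist}
\end{align}
\end{subequations}
\end{definition}
We write $\widetilde\M_n(\snr,\snr_0,\beta)$ for the supremum under \eqref{eq:dist} alone. Our main concern is a receiver that tolerates little interference, that is, small $\beta$.

\subsection{Notation}
Logarithms are natural and $\delta_x$ is the unit mass at $x$. We abbreviate
\begin{align}
\theta:=\frac{\snr}{\snr_0},\qquad u:=\frac{\beta\snr_0}{1+\beta\snr_0},\qquad L:=\log\frac1u .
\end{align}
The \emph{kissing number} $\tau_n$ is the largest number of unit vectors in $\R^n$ with mutual distances at least one. A set of $\tau_n$ such vectors is an \emph{optimal kissing configuration}. The positive constants $c$ and $C$ may change from line to line.

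\section{Past Work and Paper Contributions}
For $\snr\ge\snr_0$ the single-crossing point property (SCPP) \cite{GWSV,BPPS} gives $\M_n=\beta/(1+\beta\snr)$. Below $\snr_0$ one has the linear MMSE (LMMSE) bound, which is $1/\snr$ in general and $1/(1+\snr)$ under \eqref{eq:power}. The main theorem of \cite{D1} takes the value at $\snr_0$ into account.

\begin{prop}[D-bound {\cite[Theorem 1]{D1}}]\label{prop:D}
For $0<\snr\le\snr_0$,
\begin{align}
\mmse(\X,\snr)\le\mmse(\X,\snr_0)+(n+2)\Big(\frac1\snr-\frac1{\snr_0}\Big)-\Delta,\label{eq:D}
\end{align}
where $\Delta=0$ in general and $\Delta=\int_{\snr}^{\snr_0}\gamma^{-2}(1+\gamma)^{-2}d\gamma$ under \eqref{eq:power}.
\end{prop}

Two later results are closest to ours. In \cite[Theorem 4]{D2} the same authors used a change of measure and higher moments of the error to improve their estimate of the width of the phase transition from order $1/n$ to order $1/\sqrt n$. That bound decays as $\beta\to0$, with an exponent no larger than $\theta/(2-\theta)$. Gao and Jiao \cite[Proposition 5.1]{GJ} showed that the best constant in the derivative estimate behind \eqref{eq:D} has order $\sqrt n$. Whatever its constant, however, the right side of \eqref{eq:D} stays bounded away from zero as $\beta\to0$.

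The high-SNR behavior of a \emph{fixed} finite constellation is well understood. Following \cite{LTV}, Alvarado \emph{et al.} \cite[Theorem 2]{ABAK} showed that the scalar MMSE is governed by the sum of $\sqrt{p_ip_j}$ over the pairs at minimum distance; see \cite{AAB} for error probabilities in several dimensions. We borrow this functional. The difficulty in the max-MMSE problem is that the input need not be discrete and may vary with $\beta$.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:main} states the results.
\begin{itemize}
\item Theorem~\ref{thm:power} is a non-asymptotic bound with the optimal exponent $\theta$, valid under \eqref{eq:power}.
\item Proposition~\ref{prop:sphere}, together with the LMMSE bound, improves both forms of \eqref{eq:D} whenever $\snr<\snr_0$.
\item Theorem~\ref{thm:exact} gives $\M_n$ and $\widetilde\M_n$ up to a factor $1+o(1)$, for fixed $n$ and $u\to0$, uniformly when $\snr_0$ and $\theta$ stay away from zero.
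\item Theorem~\ref{thm:kiss} evaluates $\M_n$ at fixed SNRs as $\beta\to0$ and describes the asymptotically optimal inputs.
\end{itemize}
Section~\ref{sec:der} derives Theorem~\ref{thm:power} from an identity for the derivative of the MMSE. Section~\ref{sec:small} proves Theorems~\ref{thm:exact} and~\ref{thm:kiss}. Supporting estimates are proved in the appendices.

\section{Main Results}\label{sec:main}
\subsection{max-MMSE problem: non-asymptotic upper bounds}

\begin{theorem}[Power-law bound]\label{thm:power}
For every $n$ there is a finite $K$ such that, for all $\X$ satisfying \eqref{eq:power} and all $0<\snr\le\snr_0$,
\begin{align}
\mmse(\X,\snr)\le\frac{K}{\sqrt\snr}\left(\frac{\sqrt{\snr_0}\,\mmse(\X,\snr_0)}{K}\right)^{\snr/\snr_0}.\label{eq:main}
\end{align}
The least such constant, $K_n$, satisfies
\begin{align}
\sqrt{\frac{\pi\tau_n}{2n}}\le K_n\le C^n,\qquad \sqrt\pi\le K_1\le\sqrt{\frac{9\pi}{8}},\label{eq:Kn}
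\end{align}
where $C$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf1}.
\end{IEEEproof}

For example, take $n=1$, $\snr_0=10$, $\beta=0.01$ and $\snr=5$. The D-bound on $\M_1$ is $0.307$, the LMMSE bound is $0.167$, and \eqref{eq:main} gives $0.104$.

Since $\tau_n$ grows exponentially \cite[Ch.~1]{CS}, so does $K_n$. Thus \eqref{eq:main} is not informative when $n\to\infty$ with $\beta$ fixed. The next bound covers that regime too, and it needs no power constraint.

\begin{prop}\label{prop:sphere}
Let $F_n(x):=4\Pr[\chi^2_{n+2}>x]$, where $\chi^2_{n+2}$ is chi-square with $n+2$ degrees of freedom. For a nonconstant $\X$, define $\xi>0$ by $F_n(\xi)=\snr_0\,\mmse(\X,\snr_0)$. Then
\begin{align}
\mmse(\X,\snr)\le\frac{F_n(\theta\xi)}{\snr},\qquad 0<\snr\le\snr_0.\label{eq:sphere}
\end{align}
For every $n$ and $0<\snr<\snr_0$, the minimum of \eqref{eq:sphere} and the LMMSE bound is strictly smaller than the right side of \eqref{eq:D}, both with and without \eqref{eq:power}.
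\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:sphere}.
\end{IEEEproof}
The proof adapts to the MMSE the comparison with spherical decision regions that is used for error probabilities, for instance in \cite{LKG}.

\subsection{max-MMSE problem: exact asymptotics}
\begin{definition}
A \emph{weighted packing} is a finite set of points $x_i\in\R^n$ with mutual distances at least one, carrying probabilities $p_i>0$. Its \emph{energy} is $\sum_ip_i\|x_i\|^2$ and its \emph{contact weight} is
\begin{align}
W:=\sum_{i<j:\ \|x_i-x_j\|=1}\sqrt{p_ip_j}.
\end{align}
For $\rho\in(0,\infty]$, let $\Lambda_n(\rho)$ be the supremum of $W$ over weighted packings of energy at most $\rho$.
\end{definition}

\begin{theorem}\label{thm:exact}
Fix $n\ge1$ and $\kappa\in(0,1)$. As $u\to0$, uniformly over $\snr_0\ge\kappa$ and $\theta\in[\kappa,1]$,
\begin{align}
\M_n(\snr,\snr_0,\beta)=(1+o(1))\frac{\sqrt\theta\,u^\theta}{\snr}
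\left[\frac{2\sqrt{\pi L}}{n}\,\Lambda_n\Big(\frac{n\,\snr_0}{8L}\Big)\right]^{1-\theta}.\label{eq:exact}
\end{align}
The same formula holds for $\widetilde\M_n$ with $\Lambda_n$ evaluated at $\infty$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:conv} and~\ref{sec:ach}.
\end{IEEEproof}

Proposition~\ref{prop:Lambda} below shows that $\Lambda_n(\infty)=\tau_n/2$ whenever a lattice attains the kissing number. This makes the formula for $\widetilde\M_n$ explicit for $n=1,2,3,4,8,24$, where $\tau_n=2,6,12,24,240,196560$, respectively \cite{CS,Musin}. Under the power constraint and at fixed SNRs, the logarithm cancels and $\tau_n$ appears in every dimension.

\begin{theorem}[Kissing number law]\label{thm:kiss}
Fix $n\ge1$ and $0<\snr<\snr_0$. As $\beta\to0$,
\begin{align}
\M_n(\snr,\snr_0,\beta)=\big(1+O(L^{-1/2})\big)\Big(\frac{\pi\tau_n}{2n}\Big)^{\frac{1-\theta}{2}}\frac{(\beta\sqrt{\snr_0})^\theta}{\sqrt\snr}.\label{eq:kiss}
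\end{align}
Moreover, let $\X_\beta$ satisfy \eqref{eq:power} and \eqref{eq:dist}, with $\mmse(\X_\beta,\snr)/\M_n(\snr,\snr_0,\beta)\to1$. Put $\ell:=\sqrt{8L/\snr_0}$. Every sequence $\beta\to0$ has a subsequence along which the measures
\begin{align}
B\mapsto\frac1n\E\big[\|\X_\beta\|^2\,1\{\X_\beta/\ell\in B\}\big]\label{eq:energy}
\end{align}
converge weakly to the uniform distribution on an optimal kissing configuration.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf3}.
\end{IEEEproof}

The value \eqref{eq:kiss} is attained by an input that is zero with probability about $1-n/\ell^2$ and is otherwise uniform on an optimal kissing configuration dilated by about $\ell$. For $n=1$ this is the three-point family used in \cite[Section V]{D1} to show that an MMSE constraint does not limit the power. That family is therefore asymptotically optimal for the max-MMSE problem.

\section{The First Derivative of the MMSE}\label{sec:der}
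It is convenient to work with unnormalized measures. For a finite measure $\nu$ of mass $|\nu|>0$, put
\begin{align}
V(\nu):=\inf_{a\in\R^n}\int\|x-a\|^2d\nu=\frac1{2|\nu|}\iint\|x-x'\|^2d\nu\,d\nu,\label{eq:V}
\end{align}
and let $V(0)=0$. Let $\phi_t$ be the density of $\mathcal N(\mathbf 0,\mathbf I/t)$, and define
\begin{align}
m_t(\mu):=\int V\big(\phi_t(y-\cdot)\mu\big)\,dy .
\end{align}
If $\mu$ is the law of $\sqrt\gamma\,\X$, then
\begin{align}
m_t(\mu)=n\gamma\,\mmse(\X,t\gamma).\label{eq:scale}
\end{align}
As an infimum of positive linear functionals, $V$ is monotone, homogeneous of degree one and countably superadditive. The same holds for $m_t$. Taking $a$ constant or $a=y$ gives $m_t(\mu)\le\min\{V(\mu),n|\mu|/t\}$.

In the next two propositions, $\mu$ is a finitely supported probability measure that is not a point mass. Let $\U\sim\mu$, let $\Y=\U+\Z$ have density $p$, and put
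\[
D:=m_1(\mu),\qquad\sigma^2:=\E\|\U\|^2.
\]
Following the usual replica construction, let $\U,\U',\U''$ be conditionally i.i.d.\ given $\Y$. Write $R:=\|\U-\U'\|$ and $\bar\U:=(\U+\U')/2$, so that $\E[R^2]=2D$.

\begin{prop}\label{prop:id}
If $\mathsf A$ is the area of the triangle $\U\U'\U''$, then
\begin{align}
-\frac{d}{dt}m_t(\mu)\Big|_{t=1}=\frac n2D+\frac1{16}\E[R^4]-\frac14\E\big[R^2\|\Y-\bar\U\|^2\big]-\frac23\E[\mathsf A^2].\label{eq:id}
\end{align}
\end{prop}
\begin{IEEEproof}
By \eqref{eq:V}, $m_t(\mu)=\frac12\iint r^2\Psi_t(x,x')\,d\mu\,d\mu$, where $r=\|x-x'\|$ and
\begin{align*}
\Psi_t(x,x')&:=\int\frac{\phi_t(y-x)\phi_t(y-x')}{\int\phi_t(y-x'')\,d\mu(x'')}\,dy\\
&=\frac{\eu^{-tr^2/4}}{(2\pi t)^{n/2}}\int\frac{\eu^{-\|z\|^2/(2t)}}{\int\eu^{\langle z,x''-w\rangle-t\|x''-w\|^2/2}\,d\mu(x'')}\,dz .
\end{align*}
Here $w=(x+x')/2$ and we substituted $y=w+z/t$. Near $t=1$, the last integrand and its derivative in $t$ are dominated by a Gaussian function of $z$, since the support is finite. Differentiating shows that the left side of \eqref{eq:id} equals
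\begin{align}
\frac12\E\Big[R^2\Big(\frac n2+\frac{R^2}4-\frac{\|\Y-\bar\U\|^2}2-\frac{\|\U''-\bar\U\|^2}2\Big)\Big].\label{eq:id2}
\end{align}
Let $R_1,R_2$ be the other two sides of the triangle. Then
\begin{align*}
\E\big[R^2\|\U''-\bar\U\|^2\big]-\tfrac14\E[R^4]
&\stackrel{a)}{=}\tfrac12\E\big[R^2(R_1^2+R_2^2-R^2)\big]\\
&\stackrel{b)}{=}\tfrac16\E\big[2(R^2R_1^2+R^2R_2^2+R_1^2R_2^2)-R^4-R_1^4-R_2^4\big]\\
&\stackrel{c)}{=}\tfrac83\E[\mathsf A^2],
\end{align*}
by a) the parallelogram law, b) exchangeability of the three points, and c) Heron's formula. Inserting this in \eqref{eq:id2} gives \eqref{eq:id}.
\end{IEEEproof}

The last two terms of \eqref{eq:id} are nonpositive, so it remains to bound the fourth moment.

\begin{prop}\label{prop:fourth}
We have $\E[R^4]\le16D\log(B_n\sigma/D)$, where $B_1=\sqrt{9\pi/8}$ and $B_n\le C^n$ for an absolute constant $C$.
\end{prop}
\begin{IEEEproof}
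See Appendix~\ref{app:fourth}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{sec:pf1}
A constant input is trivial. Let $\X$ be nonconstant and finitely supported, and put
\[
K:=\eu^{(n-1)/2}B_n,\qquad G(\gamma):=\log\frac{\sqrt\gamma\,\mmse(\X,\gamma)}K.
\]
Apply Propositions~\ref{prop:id} and~\ref{prop:fourth} to the law of $\sqrt\gamma\,\X$, for which $D=n\gamma\,\mmse(\X,\gamma)$ and $\sigma\le\sqrt{n\gamma}$. This yields
\[
-\gamma G'(\gamma)=-\frac1D\frac d{dt}m_t(\mu)\Big|_{t=1}-\frac12\le\log\frac{K\sigma}D\le-G(\gamma).
\]
Hence $G(\gamma)/\gamma$ is nondecreasing, which is \eqref{eq:main}.

For a general $\X$, round each coordinate toward zero to a multiple of $1/k$ and clip it to $[-k,k]$. This does not increase the power. It then suffices to know that $m_t$ is continuous under weak convergence $\mu_k\to\mu$ of probability measures (compare \cite{WV}). The functions $V(\phi_t(y-\cdot)\mu_k)$ converge for every $y$. They are dominated by $\int\|x-y\|^2\phi_t(y-x)\,d\mu_k(x)$. These majorants also converge pointwise, and they and their limit all have integral $n/t$. The generalized dominated convergence theorem gives the continuity.

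Finally, \eqref{eq:main} implies $\M_n\le K^{1-\theta}(\beta\sqrt{\snr_0})^\theta/\sqrt\snr$. Comparing with \eqref{eq:kiss}, whose proof does not use Theorem~\ref{thm:power}, gives the lower bounds in \eqref{eq:Kn}.

\section{Inputs with a Small MMSE}\label{sec:small}
In this section constants depend only on $n$ and $\kappa$, unless stated otherwise. We first record how the MMSE of a discrete measure splits into pairs. Let $b_t(p,q,r):=m_t(p\delta_x+q\delta_{x'})$, where $r=\|x-x'\|$. For a measure $\sum_ip_i\delta_{x_i}$, write $r_{ij}=\|x_i-x_j\|$ and $b_t(i,j)=b_t(p_i,p_j,r_{ij})$.

\begin{prop}\label{prop:pairs}
With $a=\log(p/q)$,
\begin{align}
b_t(p,q,r)=\sqrt{\frac\pi{2t}}\;r\sqrt{pq}\;\eu^{-tr^2/8}J(tr^2,a),\label{eq:two}
\end{align}
where $J(v,a)$ increases in $v$ and $1-\frac{a^2+\pi^2}{2v}\le J(v,a)\le1$. For $t\in[1,2]$,
\begin{align}
b_t(p,q,r)\ge c\min\{p,q\}\min\{r^2,1\}\,\eu^{-tr^2/8}.\label{eq:twolow}
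\end{align}
Every countable sum $\nu=\sum_ip_i\delta_{x_i}$ of mass at most one satisfies $m_t(\nu)\le\sum_{i<j}b_t(i,j)$. If also $r_{ij}\ge d-1$ for all $i\ne j$, with $d$ large and $t\in[\kappa,2]$, then
\begin{align}
m_t(\nu)\ge\sum_{i<j:\ r_{ij}\le d+1}b_t(i,j)-C\eu^{-td^2/8-cd^2}.\label{eq:add}
\end{align}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:pairs}.
\end{IEEEproof}

The converse will produce only approximate packings. A \emph{$\delta$-packing} is a countable set of points with mutual distances at least one and positive weights of total mass in $[1-\delta,1]$. Its \emph{edges} are the pairs at distance at most $1+\delta$. Its weight $W$ is the sum of $\sqrt{p_ip_j}$ over the edges, and its energy is defined as before.

\begin{prop}\label{prop:Lambda}
Fix $n$.
\begin{enumerate}
\item $\Lambda_n(\rho)$ increases to $\Lambda_n(\infty)\le\tau_n/2$, with equality if some lattice has $\tau_n$ minimal vectors.
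\item $\Lambda_n((1-\eta^2)\rho)\ge(1-\eta)\Lambda_n(\rho)$ for $\eta\in(0,1)$.
\item $\Lambda_n(\rho)\ge\sqrt{\tau_n\rho(1-\rho)}$ for $\rho<1$. For all small enough $\delta$, a $\delta$-packing of energy at most $\rho\le1/8$ has $W\le\sqrt{\tau_n\rho}+C\rho$.
\item As $\delta\to0$, every $\delta$-packing of energy at most $\rho$ has $W\le(1+o(1))\Lambda_n(\rho)$, uniformly in $\rho\in(0,\infty]$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:Lambda}.
\end{IEEEproof}

Put $d:=\sqrt{8L}$, so that $u=\eu^{-d^2/8}$ and $d\to\infty$. Let $P=n\,\snr_0$ for $\M_n$ and $P=\infty$ for $\widetilde\M_n$. In terms of the law $\mu$ of $\sqrt{\snr_0}\,\X$, the constraints are
\begin{align}
\int\|x\|^2d\mu\le P,\qquad m_1(\mu)\le nu.\label{eq:con}
\end{align}
By \eqref{eq:scale}, Theorem~\ref{thm:exact} says that the supremum of $m_\theta(\mu)$ under \eqref{eq:con} is $(1+o(1))\,T(\Lambda_n(P/d^2))$, where
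\begin{align}
T(W):=\theta^{-1/2}(nu)^\theta\big(\sqrt{\pi/2}\;d\,W\big)^{1-\theta}.
\end{align}
Since $P\ge n\kappa$, Proposition~\ref{prop:Lambda} gives
\begin{align}
c\le d\,\Lambda_n(P/d^2)\le Cd.\label{eq:size}
\end{align}

\subsection{Proof of Theorem~\ref{thm:exact}: converse}\label{sec:conv}
Suppose first that $1-\theta<d^{-1/2}$. By \eqref{eq:size}, the target value is $(1+o(1))nu^\theta$. We have $F_n(x)\sim c_nx^{n/2}\eu^{-x/2}$ as $x\to\infty$, for some $c_n>0$. Thus the solution of $F_n(\xi)=u$ satisfies $\xi\sim2L$, and
\[
F_n(\theta\xi)=(1+o(1))\,\theta^{n/2}(c_n\xi^{n/2})^{1-\theta}u^\theta=(1+o(1))u^\theta .
\]
Proposition~\ref{prop:sphere} settles this case.

From now on $1-\theta\ge d^{-1/2}$. Call a quantity \emph{negligible} if it is at most $d^C\eu^{-c\sqrt d}u^\theta$. Fix $\mu$ satisfying \eqref{eq:con}, and set
\[
h:=d^{-3},\qquad s:=\theta(1-h),\qquad t:=1+h.
\]

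\emph{Step 1: cells.} Tile $\R^n$ by a grid of half-open cubes of side $h/(2\sqrt n)$, and list the cubes of positive mass in nonincreasing order of mass. Repeatedly take the first unassigned cube as a \emph{core}, and form a \emph{cell} from it and the unassigned cubes that touch it. Let $\mu_i$ be the restriction of $\mu$ to cell $i$, let $p_i$ be its mass, and let $x_i$ be the center of its core.

Each cell lies within $h$ of $x_i$, and its core has mass at least $3^{-n}p_i$. Distinct cores do not touch. Hence $r_{ij}\ge h/\sqrt n$, and points of cores $i$ and $j$ are at least $r_{ij}/(2\sqrt n)$ apart. A ball of radius $r\ge1$ contains at most $C(r/h)^n$ centers.

For $x$ in cell $i$, the inequality $2\|y-x_i\|\le1+\|y-x_i\|^2$ gives
\[
(1-h)\|y-x_i\|^2-h\le\|y-x\|^2\le(1+h)\|y-x_i\|^2+2h,
\]
and therefore
\begin{align}
\phi_\theta(y-x)\le(1+Ch)\phi_s(y-x_i),\qquad\phi_1(y-x)\ge(1-Ch)\phi_t(y-x_i).\label{eq:ker}
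\end{align}
Split the double integral in \eqref{eq:V} by cells, and keep in each denominator only the cells involved. The first bound in \eqref{eq:ker} gives
\begin{align}
m_\theta(\mu)\le\sum_iV(\mu_i)+(1+Ch)\sum_{i<j}(1+2h/r_{ij})^2\,b_s(i,j).\label{eq:union}
\end{align}
The factors $(1+2h/r_{ij})^2$ are bounded, and they are $1+O(h)$ when $r_{ij}\ge1$. The second bound in \eqref{eq:ker} gives $V(\mu_i)\le Cm_1(\mu_i)$. By superadditivity, the first sum in \eqref{eq:union} is at most $Cu$, which is negligible.

In the other direction, let $I$ be a set of cells such that $\iint\|x-x'\|^2d\mu_i\,d\mu_j\ge\lambda p_ip_jr_{ij}^2$ for all distinct $i,j\in I$. Then \eqref{eq:V} and \eqref{eq:ker} give
\begin{align}
m_1\Big(\sum_{i\in I}\mu_i\Big)\ge(1-Ch)\,\lambda\;m_t\Big(\sum_{i\in I}p_i\delta_{x_i}\Big).\label{eq:quant}
\end{align}
Using the cores, we may always take $\lambda=9^{-n}/(4n)$. If all distances in $I$ are at least one, we may take $\lambda=1-4h$. Apply \eqref{eq:quant} to single pairs. Each center has at most $d^C$ others within distance $d+1$, so superadditivity yields
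\begin{align}
\sum_{i<j:\ r_{ij}\le d+1}b_t(i,j)\le C\sum_{i<j:\ r_{ij}\le d+1}m_1(\mu_i+\mu_j)\le d^Cu.\label{eq:budget}
\end{align}

\emph{Step 2: only distances near $d$ matter.} By \eqref{eq:two} and $2\sqrt{p_ip_j}\le p_i+p_j$,
\[
\sum_{r_{ij}>d+1}b_s(i,j)\le Ch^{-n}\sum_{k\ge1}(d+k+1)^{n+1}\eu^{-s(d+k)^2/8}\le d^C\eu^{-\theta d/4}u^\theta ,
\]
which is negligible. For $r=r_{ij}\le d+1$ we have $hr^2=O(1/d)$. The monotonicity of $J$ and the bound $J\le1$ then give, respectively,
\begin{subequations}
\begin{align}
b_s(i,j)&\le(1+C/d)\,\theta^{-1/2}\,\eu^{(1-\theta)r^2/8}\,b_t(i,j),\label{eq:b1}\\
b_s(i,j)&\le(1+C/d)\,\theta^{-1/2}\,\eu^{-\theta r^2/8}\sqrt{\pi/2}\;d\sqrt{p_ip_j}.\label{eq:b2}
\end{align}
\end{subequations}
By \eqref{eq:b1} and \eqref{eq:budget}, the pairs with $r_{ij}<d-1$ contribute at most $d^C\eu^{-(1-\theta)d/4}u^\theta$, which is negligible.

Call the remaining pairs, those with $|r_{ij}-d|\le1$, \emph{critical}. Take the geometric mean of \eqref{eq:b1} and \eqref{eq:b2} with weights $\theta$ and $1-\theta$. The exponentials cancel. By H\"older's inequality, every set $\mathcal E$ of critical pairs satisfies
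\begin{align}
\sum_{\mathcal E}b_s(i,j)\le\frac{1+C/d}{\sqrt\theta}\Big(\sum_{\mathcal E}b_t(i,j)\Big)^\theta\Big(\sqrt{\pi/2}\;d\sum_{\mathcal E}\sqrt{p_ip_j}\Big)^{1-\theta}.\label{eq:holder}
\end{align}

\emph{Step 3: extracting a packing.} Call cell $i$ \emph{dominated} if some $j\ne i$ has $r_{ij}<d-1$ and either $p_j>p_i$, or $p_j=p_i$ and $j<i$. For such a pair, \eqref{eq:twolow} gives $p_i\le d^C\eu^{(d-1)^2/8}b_t(i,j)$. By \eqref{eq:budget}, the dominated cells have total mass at most $d^C\eu^{-d/4}$.

Each cell belongs to at most $d^C$ critical pairs. By the Cauchy--Schwarz inequality, the sum of $\sqrt{p_ip_j}$ over critical pairs containing a dominated cell is therefore at most $d^C\eu^{-d/8}$. By \eqref{eq:holder} and \eqref{eq:budget}, these pairs make a negligible contribution.

The undominated centers have mutual distances at least $d-1$. Let $\mathcal E$ be the set of critical pairs among them, and let $W=\sum_{\mathcal E}\sqrt{p_ip_j}$. Combining \eqref{eq:add} with \eqref{eq:quant} for $\lambda=1-4h$ gives $\sum_{\mathcal E}b_t(i,j)\le(1+Ch)nu$. Now \eqref{eq:union} and \eqref{eq:holder} yield
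\begin{align}
m_\theta(\mu)\le(1+C/d)\,T(W)+d^C\eu^{-c\sqrt d}u^\theta.\label{eq:conv}
\end{align}
The undominated points $x_i/(d-1)$, with weights $p_i$, form a $\delta$-packing with $\delta=2/(d-1)$. Its weight is $W$ and its energy is at most
\begin{align}
\frac{(\sqrt P+h)^2}{(d-1)^2}=\big(1+O(1/d)\big)\frac P{d^2}.\label{eq:rho}
\end{align}
Parts 2 and 4 of Proposition~\ref{prop:Lambda} give $W\le(1+o(1))\Lambda_n(P/d^2)$. Together with \eqref{eq:conv} and \eqref{eq:size}, this proves the converse.

\subsection{Proof of Theorem~\ref{thm:exact}: achievability}\label{sec:ach}
For uniformity it suffices to treat sequences of parameters along which $P/d^2$ converges to some $\rho_*\in[0,\infty]$. We choose a weighted packing as follows.
\begin{itemize}
\item If $\rho_*=0$, let $q=P/(d+1)^2$. Put mass $1-q$ at the origin and mass $q/\tau_n$ at each point of an optimal kissing configuration. Let $W=\sqrt{\tau_nq(1-q)}$ be the weight of the contacts with the origin, and let $\zeta=1/d+\sqrt q$. By Proposition~\ref{prop:Lambda}, $W=(1+o(1))\Lambda_n(P/d^2)$.
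\item If $\rho_*>0$, fix $\eta\in(0,1)$. By parts 1 and 2 of Proposition~\ref{prop:Lambda}, $\Lambda_n$ is continuous on $(0,\infty]$. So there is a fixed weighted packing with energy less than $\rho_*$ and contact weight $W\ge(1-\eta)\Lambda_n(\rho_*)$. Let $\zeta=1/d$. In this case constants may depend on the packing.
\end{itemize}
Let $\mu$ be this packing dilated by $r\in[d-1,d+1]$. It meets the power constraint for large $d$. Uniformly in $r$ and in $t\in[\kappa,1]$,
\begin{align}
m_t(\mu)=\big(1+O(\zeta)\big)\sqrt{\frac\pi{2t}}\;d\,W\eu^{-tr^2/8}.\label{eq:ach}
\end{align}
To see this, note that the contacts counted in $W$ have $|\log(p_i/p_j)|=O(\log d)$. Thus $J=1-O(1/d)$ in \eqref{eq:two}, and these pairs give the main term. The other pairs contribute a relative $O(\sqrt q)$ in the first case, since their weights $\sqrt{p_ip_j}$ sum to $O(q)$. In the second case their relative contribution is exponentially small, since their distances are at least $(1+c)r$. The upper bound in Proposition~\ref{prop:pairs}, and \eqref{eq:add} with $r$ in place of $d$, now give \eqref{eq:ach}.

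Choose $r$ so that $(1+C\zeta)\sqrt{\pi/2}\,dW\eu^{-r^2/8}=nu$, where $C$ is the constant implicit in \eqref{eq:ach}. Since $c\le dW\le Cd$, we have $r^2=d^2+O(\log d)$, so this choice is allowed. Then $m_1(\mu)\le nu$ and
\begin{align}
m_\theta(\mu)\ge\big(1-O(\zeta)\big)T(W).\label{eq:ach2}
\end{align}
Letting $\eta\to0$ in the second case completes the proof of Theorem~\ref{thm:exact}.

\subsection{Proof of Theorem~\ref{thm:kiss}}\label{sec:pf3}
Now $P=n\,\snr_0$ and $\theta<1$ are fixed. By \eqref{eq:rho} and part 3 of Proposition~\ref{prop:Lambda}, the weight in \eqref{eq:conv} satisfies $dW\le\sqrt{\tau_nP}+O(1/d)$. In \eqref{eq:ach2} we have $\zeta=O(1/d)$ and $dW=\sqrt{\tau_nP}+O(1/d)$. Hence
\[
n\,\snr_0\,\M_n=\big(1+O(1/d)\big)\,\theta^{-1/2}(nu)^\theta\Big(\frac{\pi\tau_nP}2\Big)^{\frac{1-\theta}2}.
\]
Since $u=\beta\snr_0(1+O(\beta))$, this is \eqref{eq:kiss}.

For asymptotically optimal inputs, \eqref{eq:conv} forces $W\ge(1-o(1))\sqrt{\tau_n\rho}$, where $\rho$ is the quantity in \eqref{eq:rho}. We use \eqref{eq:star} from Appendix~\ref{app:Lambda}. It shows that the extracted packing has a point of norm $o(1)$ whose neighbors, at most $\tau_n$ in number, satisfy
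\[
\sum_j\sqrt{p_j}\ge(1-o(1))\sqrt{\tau_n\rho},\qquad\sum_jp_j\le(1+o(1))\rho .
\]
Padding the list with zeros, we obtain $\sum_{j=1}^{\tau_n}(\sqrt{p_j}-\sqrt{\rho/\tau_n})^2=o(\rho)$. So there are eventually exactly $\tau_n$ neighbors, each of mass $(1+o(1))\rho/\tau_n$. Their norms tend to one and their mutual distances are at least one. Along a subsequence they converge to an optimal kissing configuration.

Each corresponding cell has vanishing diameter and carries mass $1/\tau_n+o(1)$ of the measure \eqref{eq:energy}. The total mass of that measure is at most one, so the remainder tends to zero.

\section{Conclusion}
Under a power constraint, the MMSE below $\snr_0$ obeys a power law in the MMSE at $\snr_0$, with optimal exponent $\snr/\snr_0$. In fixed dimension and under a vanishing MMSE constraint, the max-MMSE problem reduces to a packing problem, whose solution at fixed SNRs is given by the kissing number. We have not determined $\M_n$ at fixed $\beta$ or the exact value of $K_n$. In particular, we do not know whether $K_1=\sqrt\pi$.

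\appendices
\section{Proof of Proposition~\ref{prop:sphere}}\label{app:sphere}
Let $\mu$ be the law of $\sqrt{\snr_0}\,\X$, so that $m_1(\mu)=nF_n(\xi)$, and assume $\theta<1$. The ratio $\phi_\theta(z)/\phi_1(z)$ increases with $\|z\|$. Let $\lambda$ be its value at $\|z\|^2=\xi$, and write $\phi_\theta=k+g$ with $k=\min\{\phi_\theta,\lambda\phi_1\}$.

Fix $y$. Put $\nu=k(y-\cdot)\mu$ and $\nu'=g(y-\cdot)\mu$, and let $a$ be the barycenter of $\nu$. The ratio $g/k$ is nondecreasing in $\|z\|$. Jensen's inequality and Chebyshev's inequality for similarly ordered functions therefore give
\[
|\nu'|\,\|a-y\|^2\le\frac{|\nu'|}{|\nu|}\int\|x-y\|^2d\nu\le\int\|x-y\|^2d\nu'.
\]
Consequently
\[
V(\nu+\nu')\le V(\nu)+\int\|x-a\|^2d\nu'\le\lambda V\big(\phi_1(y-\cdot)\mu\big)+4\int\|x-y\|^2d\nu'.
\]
Integrate over $y$ and use $4\int_{\|z\|^2>\xi}\|z\|^2\phi_t(z)\,dz=nF_n(t\xi)/t$. We obtain
\[
m_\theta(\mu)\le\lambda m_1(\mu)+\frac n\theta F_n(\theta\xi)-\lambda nF_n(\xi)=\frac n\theta F_n(\theta\xi),
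\]
which is \eqref{eq:sphere}.

For the comparison, let $\alpha=(n+2)/2$. Stirling's lower bound for $\Gamma$ gives
\[
-xF_n'(x)=\frac{4(x/2)^\alpha\eu^{-x/2}}{\Gamma(\alpha)}\le\frac{4\alpha^\alpha\eu^{-\alpha}}{\Gamma(\alpha)}\le2\sqrt{\frac{n+2}\pi}<n+1 .
\]
Let $B(\gamma)$ be the minimum of $F_n(\gamma\xi/\snr_0)/\gamma$ and the LMMSE bound. It is locally Lipschitz, and $B(\snr_0)=\mmse(\X,\snr_0)$. On either branch, $-\gamma^2B'(\gamma)<\gamma B(\gamma)+n+1$. The right side is at most $n+2$ in general. Under \eqref{eq:power} it is at most $n+2-(1+\gamma)^{-1}\le n+2-(1+\gamma)^{-2}$. Dividing by $\gamma^2$ and integrating over $[\snr,\snr_0]$ proves the claim.

\section{Proof of Proposition~\ref{prop:fourth}}\label{app:fourth}
Let $Q$ be the law of $(\U,\U')$ reweighted by $R^2/(2D)$. It is a probability measure, and we must show that
\begin{align}
\E_Q[R^2/8]\le\log(B_n\sigma/D).\label{eq:goal}
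\end{align}

\subsection{The case $n=1$}
Centering does not increase $\sigma$, so assume $\E[\U]=0$. The function $g_y(x):=\sqrt{\phi_1(y-x)/p(y)}$ is a nonnegative unit vector in $L^2(\mu)$. Consider the plane curve
\[
a(y):=\int g_y\,d\mu,\qquad b(y):=\frac1\sigma\int xg_y\,d\mu .
\]
Since $\partial_yg_y(x)=\frac12(x-\E[\U|\Y=y])g_y(x)$, direct expansion gives
\[
2\sigma(ab'-ba')=\frac12\iint(x-x')^2g_y(x)g_y(x')\,d\mu\,d\mu>0 .
\]
Also, $\eu^{(x-x')^2/8}\sqrt{\phi_1(y-x)\phi_1(y-x')}=\phi_1(y-\frac{x+x'}2)\le(2\pi)^{-1/2}$. By Jensen's inequality,
\begin{align}
D\,\eu^{\E_Q[R^2/8]}\le D\,\E_Q\big[\eu^{R^2/8}\big]\le\frac{4\sigma}{\sqrt{2\pi}}\cdot\frac12\int(ab'-ba')\,dy.\label{eq:area}
\end{align}
The curve lies in the half-plane $a>0$ and its polar angle increases. So $\frac12\int(ab'-ba')\,dy$ is the area of the sector that it sweeps. This sector lies in the convex body
\[
\mathcal K:=\Big\{\Big(\int g\,d\mu,\ \frac1\sigma\int xg\,d\mu\Big):\ g\ge0,\ \|g\|_{L^2(\mu)}\le1\Big\}.
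\]
The support function of $\mathcal K$ is $H(\alpha)=\|\max\{\cos\alpha+\sigma^{-1}x\sin\alpha,0\}\|_{L^2(\mu)}$. Since $1$ and $x/\sigma$ are orthonormal,
\[
H(\alpha)^2+H(\alpha+\pi)^2=1,\qquad H(0)=1,\qquad H(\pi)=0 .
\]
Thus $\int_0^{2\pi}H^2=\pi$. The Lipschitz path $(H(\alpha),H(\alpha+\pi))$, $0\le\alpha\le\pi$, runs along the unit circle from $(1,0)$ to $(0,1)$, so its length is at least $\pi/2$. By the Cauchy--Schwarz inequality, $\int_0^{2\pi}H'^2\ge\pi/4$. The classical formula for the area of a plane convex body \cite{Groemer} gives
\[
\operatorname{area}(\mathcal K)=\frac12\int_0^{2\pi}(H^2-H'^2)\,d\alpha\le\frac{3\pi}8 .
\]
The right side of \eqref{eq:area} is therefore at most $\sigma\sqrt{9\pi/8}$, which proves \eqref{eq:goal}.

\subsection{General $n$}
Here all constants are absolute. Suppose that sets $A,B$ of masses at most $a,b$ are separated by a slab of width $w$. Let $p_A,p_B$ be their contributions to the density $p$, and let $\varphi$ be the standard normal density on $\R$. Then
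\begin{align}
\Pr[\U\in A,\U'\in B]&\le\int\min\{p_A,p_B\}\,dy
\stackrel{a)}{\le}\int_\R\min\{a\varphi(z),b\varphi(z-w)\}\,dz\notag\\
&\stackrel{b)}{\le}\min\Big\{\frac2w\sqrt{ab}\,\eu^{-w^2/8},\ a^{2/3}b^{1/3}\eu^{-w^2/9}\Big\}.\label{eq:slab}
\end{align}
Step a) follows by splitting $\R^n$ along a hyperplane parallel to the slab and optimizing its position. Step b) uses $\min\{v,v'\}=\sqrt{vv'}\,\eu^{-|\log(v/v')|/2}$ for the first bound and $\min\{v,v'\}\le v^{2/3}v'^{1/3}$ for the second.

We claim that, if $d^2\ge C_0n$ with $C_0$ large enough, then
\begin{align}
D\,Q[d\le R<2d]\le C^n\sigma\eu^{-d^2/8}+D\eu^{-d^2/20}.\label{eq:tail}
\end{align}
Choose a maximal set of support points $z_i$ with mutual distances at least $d/100$, and assign each support point to a nearest $z_i$. The resulting cells have restrictions $\mu_i$, masses $p_i$ and diameters at most $d/50$. Write $i\sim j$ if cells $i$ and $j$ contain points at a distance in $[d,2d)$. By volume comparison, each $i$ has at most $N\le C^n$ such partners.

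Call a point of cell $i$ \emph{regular} if more than half of the mass of that cell lies within $1/d$ of it. Any two regular points of one cell are within $2/d$ of each other. Let $q_i$ be the mass of the irregular points of cell $i$. By \eqref{eq:V}, $q_i\le4d^2V(\mu_i)$. On the cell we have $\phi_1(y-x)\ge(2\pi)^{-n/2}\eu^{-\|y-z_i\|^2-d^2/10^4}$, so $V(\mu_i)\le2^{n/2}\eu^{d^2/10^4}m_1(\mu_i)$. Hence
\begin{align}
q:=\sum_iq_i\le4d^2\,2^{n/2}\eu^{d^2/10^4}D.\label{eq:irr}
\end{align}

If the regular parts of two cells contain points at distance at least $d$, they are separated by a slab of width $d-4/d$. By \eqref{eq:slab}, pairs of regular points contribute at most
\[
Cd\,\eu^{-d^2/8}\sum_{i\sim j}\sqrt{p_ip_j}
\]
to the left side of \eqref{eq:tail}. When $i\sim j$, one of the two cells lies outside the ball of radius $d/3$ about the origin. Such cells have total mass at most $9\sigma^2/d^2$, so the Cauchy--Schwarz inequality bounds the sum by $6N\sigma/d$. This contribution is thus at most $C^n\sigma\eu^{-d^2/8}$.

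Whole cells with $i\sim j$ are separated by a slab of width $0.96d$. By \eqref{eq:slab}, H\"older's inequality and \eqref{eq:irr}, pairs with an irregular point contribute at most
\[
4d^2\eu^{-0.1024d^2}\sum_{i\sim j}q_i^{2/3}p_j^{1/3}\le4d^2Nq^{2/3}\eu^{-0.1024d^2}\le D^{2/3}\eu^{-d^2/10},
\]
provided $C_0$ is large. Since $D\le\sigma^2$,
\[
D^{2/3}\eu^{-d^2/10}=\big(\sqrt D\,\eu^{-d^2/8}\big)^{2/3}\big(D\eu^{-d^2/20}\big)^{1/3}\le\sigma\eu^{-d^2/8}+D\eu^{-d^2/20}.
\]
This proves \eqref{eq:tail}.

Summing \eqref{eq:tail} over $d,2d,4d,\dots$ gives
\[
Q[R^2/8\ge v]\le C^n(\sigma/D)\eu^{-v}+2\eu^{-2v/5},\qquad v\ge C_0n/8.
\]
Since $D\le\min\{\sigma^2,n\}$, we have $\sigma/D\ge n^{-1/2}$. Hence $v_0:=\log(\sigma/D)+C_1n$ lies in this range when $C_1$ is large. Integrating the tail from $v_0$ gives $\E_Q[R^2/8]\le v_0+C$, which is \eqref{eq:goal}.

\section{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}
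Let $w=(x+x')/2$. By \eqref{eq:V}, the integrand defining $b_t(p,q,r)$ is
\begin{align}
\frac{r^2pq\,\phi_t(y-x)\phi_t(y-x')}{p\phi_t(y-x)+q\phi_t(y-x')}
=\frac{r^2\sqrt{pq}\,\eu^{-tr^2/8}\phi_t(y-w)}{2\cosh\big(\frac12(a+t\langle y-w,x-x'\rangle)\big)}.\label{eq:integrand}
\end{align}
Under the density $\phi_t(y-w)$, the variable $t\langle y-w,x-x'\rangle$ is $\mathcal N(0,tr^2)$. This gives \eqref{eq:two} with
\[
J(v,a)=\int_\R\frac{\eu^{-(z-a)^2/(2v)}}{2\pi\cosh(z/2)}\,dz .
\]
The function $1/(2\pi\cosh(z/2))$ is a probability density with mean zero and variance $\pi^2$. The stated properties of $J$ follow. Restricting the integral to $|z|\le\min\{r,1\}$ gives $J(tr^2,0)\ge c\min\{r,1\}$ for $t\ge1$. Lowering both masses to $\min\{p,q\}$ then proves \eqref{eq:twolow}.

The upper bound on $m_t(\nu)$ follows from \eqref{eq:V} by keeping only two atoms in each denominator. For \eqref{eq:add}, consider distinct pairs $\{i,j\}$ and $\{k,l\}$ of length at most $d+1$, with midpoints $w$ and $w'$. At most one of the four cross distances vanishes, so
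\[
4\|w-w'\|^2=r_{ik}^2+r_{il}^2+r_{jk}^2+r_{jl}^2-r_{ij}^2-r_{kl}^2\ge3(d-1)^2-2(d+1)^2 .
\]
For large $d$, the balls of radius $d/5$ about the midpoints are therefore disjoint. On the ball of a pair, monotonicity of $V$ bounds the integrand of $m_t(\nu)$ from below by \eqref{eq:integrand}. The integral of \eqref{eq:integrand} outside that ball is at most $C\sqrt{p_ip_j}\,\eu^{-td^2/8-cd^2}$, by the Gaussian tail bound. Each atom lies in a bounded number of such pairs, so $\sum\sqrt{p_ip_j}\le C$. Summing proves \eqref{eq:add}.

\section{Proof of Proposition~\ref{prop:Lambda}}\label{app:Lambda}
There is $\delta_0\in(0,1/2)$ such that, for $\delta\le\delta_0$, every point of a $\delta$-packing has at most $\tau_n$ neighbors. Otherwise a limit as $\delta\to0$ would give $\tau_n+1$ unit vectors with mutual distances at least one. We assume $\delta\le\delta_0$ throughout.

\emph{Part 1.} Every weighted packing has finite energy, which gives the limit. The degree bound and $2\sqrt{p_ip_j}\le p_i+p_j$ give $W\le\tau_n/2$. For a lattice of minimum distance one with $\tau_n$ minimal vectors, uniform weights on its points in a growing ball give $W\to\tau_n/2$.

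\emph{Part 2.} Take a weighted packing of energy at most $\rho<\infty$ and translate it to have mean zero. Some point $x_0$ has $\|x_0\|^2\le\rho$. Multiply all weights by $1-\eta$ and add $\eta$ to the weight of $x_0$. The contact weight is then at least $(1-\eta)W$. After recentering, the energy is at most $(1-\eta)\rho+\eta(1-\eta)\|x_0\|^2\le(1-\eta^2)\rho$.

\emph{Part 3.} For the lower bound, put mass $1-\rho$ at the origin and spread mass $\rho$ uniformly over an optimal kissing configuration. For the upper bound, some point $x_0$ has $\|x_0\|^2\le\rho/(1-\delta)\le2\rho$. All other points have norm at least $1-\sqrt{2\rho}$. Let $q$ be their total mass. Separating the edges at $x_0$ from the rest gives
\begin{align}
q\le\frac\rho{(1-\sqrt{2\rho})^2},\qquad W\le\sum_{j\text{ adjacent to }x_0}\sqrt{p_j}+\frac{\tau_nq}2 .\label{eq:star}
\end{align}
The sum is at most $\sqrt{\tau_nq}$, which proves the claim.

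\emph{Part 4.} Fix $\rho_0\le1/8$. For $\rho\le\rho_0$, part 3 gives $W\le(1+C\sqrt{\rho_0})\Lambda_n(\rho)$.

Now let $\rho\ge\rho_0$. Fix $\eta\in(0,1/4)$ and assume $\delta\le\eta$. Take a uniformly shifted grid of cubes of side $4n/\eta$, and delete the points within distance two of a cube boundary. Each point is deleted with probability at most $\eta$, so some shift deletes mass at most $\eta$. Delete further mass at most $\eta$ to leave a finite set. By the degree bound and the Cauchy--Schwarz inequality, the weight lost is at most $\tau_n\sqrt{2\eta}$. Every remaining edge lies inside one cube.

Suppose that $\delta$ is small enough in terms of $n$ and $\eta$. Then the points in a cube can be moved by at most $\eta$ each, so that all distances remain at least one and every edge has length exactly one. Indeed, otherwise there would be counterexamples with $\delta\to0$. The number of points in a cube is bounded, so along a subsequence the counterexamples have the same edge graph and their points converge. The limit configuration supplies the required displacement, a contradiction.

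Make this displacement in every cube. Points of different cubes remain more than one apart. Normalizing the weights gives a weighted packing with contact weight at least $W-\tau_n\sqrt{2\eta}$ and energy at most $(\sqrt\rho+\eta)^2/(1-3\eta)$. Thus
\[
W\le\Lambda_n\Big(\rho\,\frac{(1+\eta/\sqrt{\rho_0})^2}{1-3\eta}\Big)+\tau_n\sqrt{2\eta}.
\]
By part 2 and $\Lambda_n(\rho)\ge\Lambda_n(\rho_0)>0$, the right side is $(1+o(1))\Lambda_n(\rho)$ as $\eta\to0$, uniformly in $\rho\ge\rho_0$. Letting first $\delta$, then $\eta$, and then $\rho_0$ tend to zero finishes the proof.

\end{document}
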